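\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Rank in Low-Rank Collaborative Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a low-rank collaborative bandit, each of $M$ users is shown one of $N$ items per round, and the mean rewards form an unknown matrix of rank $r$. We ask how many observations are needed to make recommendations that are $\eps$-optimal on average. Counting parameters suggests $r(M+N)/\eps^2$, which is correct when the users form $r$ clusters. We show that general low-rank matrices are harder. We give a polynomial-time algorithm that uses $\tO\big((r(M+N)+r^{5/3}M^{2/3}N^{1/3})/\eps^2\big)$ observations, with no assumption on incoherence or singular values. For $M\le N$, we prove that no adaptive algorithm improves on the smaller of this bound and $MN/\eps^2$ by more than logarithmic factors. The optimal exponent of the rank is therefore $5/3$. The lower bound also rules out $\sqrt r$ scaling of cumulative regret: if $M=N\ge r^{5/3}$ and $T\ge r^{5/3}$, the minimax regret per user is $\widetilde\Omega(r^{5/6}\sqrt T)$.
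\end{abstract}

\section{Introduction}\label{sec:intro}
Recommendation systems learn about one user from the feedback of others. The usual model for this transfer is a reward matrix $R\in\R^{M\times N}$ of small rank $r$, with a row for each user and a column for each item. We study its bandit version, also called online low-rank matrix completion~\citep{jain}. In every round the learner shows one item to each user and observes the noisy rewards. It aims to find a nearly best item for each user in few rounds.

For a streaming service or an online store, this number of rounds is the length of the cold start that every customer sits through. Treating the users separately takes $\tO(N/\eps^2)$ rounds for accuracy $\eps$, which is too long for a large catalog. The matrix has only about $r(M+N)$ degrees of freedom, however, and each round supplies $M$ observations. This leads to the question:
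\begin{center}
\emph{Do $\tO(r(M+N)/\eps^2)$ observations suffice? If not, what is the correct dependence on the rank?}
\end{center}

\citet{lee} proved that this count is optimal in the \emph{special case} where $R$ has only $r$ distinct rows. \citet{jedra} obtained it for homogeneous low-rank instances, through bounds that depend on incoherence and on the condition number. To our knowledge, the minimax rate over all rank-$r$ matrices was unknown, and no lower bound above the parameter count had been proved.

Our results are stated in terms of
\begin{equation}\label{eq:psi}
\Psi=\Psi(M,N,r):=\min\Big\{N,\ r+\frac{rN}{M}+\Big(\frac{r^5N}{M}\Big)^{1/3}\Big\}.
\end{equation}
\begin{enumerate}
\item We propose the Anchor-Regress-Verify algorithm (ARV), which needs $\tO(\Psi/\eps^2)$ rounds on every bounded matrix of rank $r$. It runs in polynomial time.
\item We prove a matching lower bound whenever $M\le N$ or $M\ge r^2N$. For square matrices the minimax number of rounds is $\widetilde\Theta(\min\{N,r^{5/3}\}/\eps^2)$. In particular, low rank gives no worst-case benefit beyond logarithmic factors once $r\ge N^{3/5}$.
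\item We deduce that cumulative regret per user is $\widetilde\Omega(\min\{T,\sqrt{\Psi T}\})$ for $M\le N$, and that $\widetilde\Theta(\Psi)$ is the horizon at which regret can first fall to a small fraction of $T$.
\end{enumerate}
Our bounds leave a gap for $N\ll M\ll r^2N$, and we do not prove a matching cumulative regret bound for long horizons.

\section{Related Work}\label{sec:rel}
Our protocol is that of \citet{jain}. For $\mu$-incoherent matrices of constant rank and condition number, their estimator reaches entrywise error $\eps$ in $\tO(r^2\mu^3\max\{1,N/M\}/\eps^2)$ rounds. They obtain $T^{2/3}$ regret, and $\sqrt T$ regret for rank one. \citet{pal} and \citet{baby} improve the regret under cluster and hott-item assumptions, respectively.

In contextual low-rank bandits, users arrive one at a time at random. This is the setting of \citet{lee} and \citet{jedra}, and \citet{luzhang} study optimal regret in its clustered case. Under uniform arrivals, one of our rounds can be emulated by $\tO(M)$ arrivals. Conversely, our lower bound uses only a limit on the number of observations per user, taken in any order. The exponent $5/3$ thus holds in that setting too. This does not conflict with \citet{jedra}, since our hard instances have two widely separated scales of singular values. \citet{hu} study multi-task linear bandits with a shared representation, but for standard basis actions their bound does not improve on treating the users separately.

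We use several known tools. Estimating a matrix from selected columns appears in \citet{krishnamurthy} and \citet{shah}. Our selection step uses the leave-one-out bound and repeated halving of \citet{cohen}, together with an Occam argument~\citep{blumer}. Using a replicate measurement as an instrument is classical~\citep{fuller}. In the lower bound, we use the familiar low-rank approximation of the identity by random vectors~\citep[see][]{alon} and the splitting of a Gaussian observation~\citep[see][]{leiner}. We also use Gaussian interpolation followed by integration by parts, which \citet{bansal} applied to decision trees.

\section{Preliminaries}\label{sec:setup}
Let $2\le r\le\min\{M,N\}$ be known, and let $R\in[-1,1]^{M\times N}$ be unknown with rank at most $r$. A \emph{pull} of item $j$ by user $i$ returns $R_{ij}$ plus independent, centered, $1$-sub-Gaussian noise. In round $t$, the learner uses all past observations to choose one pull $j_t(i)$ for each user $i$. After $T$ rounds it recommends items $\hat\jmath(i)$.

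The \emph{gap} of item $j$ for user $i$ is $\mathrm{gap}_i(j)=\max_{j'}R_{ij'}-R_{ij}$. The simple and cumulative regret per user are
\[
\mathrm{SR}=\frac1M\sum_{i=1}^M\mathrm{gap}_i(\hat\jmath(i)),\qquad
\mathrm{Reg}_T=\frac1M\sum_{i=1}^M\sum_{t=1}^T\mathrm{gap}_i(j_t(i)).
\]
Let $T^*(\eps)$ be the least $T$ for which some algorithm has $\E\,\mathrm{SR}\le\eps$ on every instance.

\paragraph{Other notations.}
We write $|x|$ for the Euclidean norm, and $\|z\|^2=|z|^2/M$ for $z\in\R^M$. Column $j$ of $R$ is $R_j$. Row $i$ of a matrix $Y$, as a column vector, is $Y(i)$. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms of $M,N,T$ and $1/\eps$.

\section{An Efficient Algorithm for Arbitrary Low-rank Rewards}\label{sec:upper}
We state the guarantee first and then describe the algorithm.

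\begin{thm}[Sample Complexity of ARV]\label{thm:upper}
For all $M,N,r$ and $\eps\in(0,1/2]$, there is an algorithm with running time polynomial in $M,N,1/\eps$ that achieves $\E\,\mathrm{SR}\le\eps$ in $\tO(\Psi/\eps^2)$ rounds.
\end{thm}

The main routine, Algorithm~\ref{alg:arv}, takes an accuracy $\Delta\in[\eps,1]$ and a fraction $f\in[\eps,1]$ of users on which it may fail. Its parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\ell=\lceil C_0\log(MN/\eps)\rceil,\qquad m=12r\ell,\qquad K=\lceil13r\ell^2/f\rceil,\qquad\lambda=\Delta^2/K,\\
q=\min\Big\{1,\max\Big\{\frac1K,\Big(\frac N{MK}\Big)^{1/3}\Big\}\Big\},\qquad
L=\lceil qK^2\rceil,\qquad \bar L=L+\frac{NK}{Mq^2}.
\end{gathered}
\end{equation}
Here $C_0$, and $C_1$ below, are large absolute constants. A \emph{tournament} for one user on a set of items pulls each item $\lceil C\ell/\Delta^2\rceil$ times and returns the empirical best.

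\begin{algorithm}[t]
\caption{Anchor-Regress-Verify (ARV)}\label{alg:arv}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $r,\Delta,f$ and the parameters in~\eqref{eq:param}.\STATE If $\bar L\ge N/C_1$, give each user the winner of a tournament on all items, and stop.
\STATE \textbf{Stage 1: Select anchor items}
\STATE Put $P=\lceil2NK/L\rceil$ independent uniform items in a multiset, called the pool.
\STATE Add $P$ independent \emph{nominations} to the pool. A nomination is the winner of a tournament for a uniform user on a uniform set of $L$ items. Let $S$ be the empty list.
\FOR{$3\ell$ phases, as long as the pool is nonempty}
\STATE Draw $4r$ items from the pool uniformly with replacement, and append them to $S$.
\STATE Measure tables for these $4r$ items. Test each pool item against them (Lemma~\ref{lem:test}), and remove it if accepted.
\ENDFOR
\STATE \textbf{Stage 2: Regress all items on the anchors}
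\STATE Measure fresh tables for $S$. For each $j$, compute $\lceil C\ell\rceil$ copies of $\hat w_j$ in~\eqref{eq:iv}, each from $n=\lceil K/(q\Delta)^2\rceil$ fresh pulls. Let $\hat R_{ij}$ be the median of the values $Y_3(i)^\top\hat w_j$.
\STATE \textbf{Stage 3: Verify}
\STATE Give each user $i$ the winner of a tournament on the $L$ items with the largest $\hat R_{ij}$.
\end{algorithmic}
\end{algorithm}

\subsection{Regression on Noisy Anchors}
Let $S$ be a list of at most $m$ items, and let $X$ consist of the corresponding columns of $R$. Define
\[
F_j(w)=\|R_j-Xw\|^2+\lambda|w|^2,\qquad \rho_S(j)=\min_wF_j(w),\qquad H=X^\top X/M+\lambda I.
\]
We say that $S$ \emph{covers} $j$ if $\rho_S(j)\le\ell^2\lambda$. Extending $S$ cannot increase $\rho_S(j)$.

To \emph{measure tables} for $S$, every user pulls each of its items $4\lceil q/\lambda\rceil$ times. Averaging gives four matrices $Y_a=X+E_a$, $a=1,\dots,4$. Their errors are independent, centered and sub-Gaussian with variance proxy $\lambda/q$. To regress item $j$, we draw $n$ independent uniform users $I_t$, each of whom pulls $j$ once and observes $y_t$. Set
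\begin{equation}\label{eq:iv}
\hat H=\frac{Y_1^\top Y_2}M+\lambda I,\qquad
w_j=\hat H^{-1}\frac{Y_1^\top R_j}M,\qquad
\hat w_j=\hat H^{-1}\frac1n\sum_{t=1}^ny_tY_1(I_t).
\end{equation}

In this section, ``w.h.p.'' means with failure probability at most $e^{-\ell}$ times a fixed polynomial in $M,N,\ell,1/\eps$. The three lemmas below assume $\bar L<N/C_1$, which implies $L\le N$ and $M\ge C_1K/q^2$.

\begin{lemma}[Regression]\label{lem:reg}
W.h.p.\ over the tables, $\hat H$ is invertible and the following hold for all $a$ and $j$:
(a) $Y_a^\top Y_a/M\preceq CH/q$;
(b) $F_j(w_j)\le2\rho_S(j)$;
(c) given the tables, $\hat w_j$ has mean $w_j$ and covariance $\preceq CH^{-1}/(qn)$.
\end{lemma}

This lemma explains the rate. Measuring the anchors costs each user about $qK^2/\Delta^2$ pulls. Their noise inflates the prediction variance by $1/q$ twice, once through the training users and once through the target user. Each item therefore needs $K/(q\Delta)^2$ pulls. Balancing $qK^2$ against $NK/(Mq^2)$ gives $(K^5N/M)^{1/3}$.

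\subsection{Selecting the Anchors}
Without incoherence, random anchors may miss the few items that users like best, and testing every item for coverage is too expensive. ARV tests only the pool, which has $O(N/(qK))$ members.

\begin{lemma}[Coverage Test]\label{lem:test}
There is a test that uses the tables for $S$ and an expected $\tO(K/(q\lambda))$ pulls of item $j$. If $\rho_S(j)\le\lambda$, it accepts with probability at least $3/4$. If $S$ does not cover $j$, it rejects w.h.p. The pulls come in jobs of size $O(q/\lambda)$, assigned to users by uniform sampling.
\end{lemma}

\begin{lemma}[Anchors]\label{lem:anchor}
W.h.p., the list $S$ from Stage 1 leaves fewer than $L$ items uncovered, and all but $fM$ users have a covered item with gap at most $\Delta$.
\end{lemma}

Predictions for uncovered items can be arbitrarily wrong, but there are few enough of them for Stage 3 to check directly. Theorem~\ref{thm:upper} follows by running ARV at logarithmically many scales. The proofs are in Appendix~\ref{app:upper}.

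\section{Lower Bound for Low-rank Collaborative Bandits}\label{sec:lower}
In this section and Appendix~\ref{app:lower}, we write $\ell=\log(eN)$.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $M_0=\min\{M,N\}$ and $\eps\le1/12$. Even with standard Gaussian noise,
\[
T^*(\eps)\ge\frac1{C\ell^C\eps^2}\Big(r+\frac{M_0}M\,\Psi(M_0,N,r)\Big).
\]
\end{thm}

\begin{corollary}\label{cor:main}
If $M\le N$ or $M\ge r^2N$, then $T^*(\eps)=\widetilde\Theta(\Psi/\eps^2)$ for $\eps\le1/12$. In the same regimes, the minimax value of $\E\,\mathrm{Reg}_T$ is $\widetilde\Omega(\min\{T,\sqrt{\Psi T}\})$ and $\tO(\Psi^{1/3}T^{2/3})$.
\end{corollary}
\begin{proof}
The first claim combines the two theorems, since $\Psi\le3r$ for $M\ge r^2N$. Recommending the items of a uniformly random round gives $\E\,\mathrm{SR}=\E\,\mathrm{Reg}_T/T$, which yields the regret lower bound. Committing to the output of Theorem~\ref{thm:upper} gives regret $\tO(\Psi/\eps^2)+\eps T$, and we optimize $\eps$.
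\end{proof}

\subsection{The Hard Instance}
Let $k=\lfloor r/2\rfloor\ge C\ell$ and $M'=\min\{M,\lfloor N/2\rfloor\}$. Split the users as evenly as possible into $M'$ groups, each sharing one row. Draw independent $\beta_1,\dots,\beta_N\sim\mathcal N(0,I_k)$ and a uniform injection $c:[M']\to[N]$. Put
\[
\alpha_u=\beta_{c(u)},\qquad s_{uv}=\alpha_u^\top\beta_v/k.
\]
Row $u$ of $s$ is close to $1$ at $c(u)$ and of typical size $k^{-1/2}$ elsewhere.

We hide these small entries under a \emph{mask} of rank $k$. Let $c_0$ be a small absolute constant and $h=\lfloor c_0k/\ell\rfloor$. There exist $b_1,\dots,b_N\in\R^k$ such that the Gram matrix of any $h$ of them has all eigenvalues in $[1/2,2]$~\citep{baraniuk}. Fix such vectors, draw independent $\mu_u\sim\mathcal N(0,(c_0/\ell)I_k)$, and for $\Delta\le1/2$ set
\begin{equation}\label{eq:hard}
R_{uv}=\Delta\,(s_{uv}+\mu_u^\top b_v).
\end{equation}
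This matrix has rank at most $r$. After division by $\Delta$, one pull has \emph{precision} (inverse variance) $\Delta^2$.

\subsection{Reduction to Capped Learners}
The mask forces a row to spread its observations over many items. We formalize this with a \emph{capped learner with budget $L$}, which makes a bounded number of adaptive queries to the unmasked matrix $s$. A query specifies an entry $(u,v)$ and a precision $\pi$, and returns a draw from $\mathcal N(s_{uv},1/\pi)$. The total precisions $n_{uv}$ spent on the entries must satisfy
\[
\sum_vn_{uv}\le L\quad\text{and}\quad n_{uv}\le L/h\qquad\text{for all }u,v.
\]

\begin{lemma}[Masking]\label{lem:mask}
Let $L\ge10k$. Any algorithm that spends precision at most $L/10$ on each row of~\eqref{eq:hard} can be simulated by a capped learner with budget $L$. For every $s$, the simulated transcript has the law of the true transcript averaged over the mask.
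\end{lemma}

\begin{lemma}[Hardness for Capped Learners]\label{lem:capped}
Let $C\ell\le k\le L\le k^2$, and suppose $\gamma:=40(L+M'L^3/k^5)/N\le1$. For every row $i$, any item $\hat\jmath$ output by a capped learner with budget $L$ satisfies
\[
\Prob(\hat\jmath=c(i))\le0.15+C\ell^C\sqrt\gamma.
\]
\end{lemma}

The difficulty in Lemma~\ref{lem:capped} is that the learner is adaptive and both factors of $s$ are unknown. We turn on the correlation between a row and its best item continuously, and integrate by parts over the Gaussian factors. The resulting derivative is governed by martingales of degree at most three in the observation noise. The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion \& Future Work}
We determined the sample complexity of low-rank collaborative bandits up to logarithmic factors when $M\le N$ or $M\ge r^2N$. The smallest exponent $a$ for which $\tO(r^a(M+N)/\eps^2)$ observations always suffice is $5/3$, and it is attained in polynomial time.

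Two questions remain. The first is the rate for $N\ll M\ll r^2N$, where users with a common best item might be identified and pooled. The second is whether cumulative regret $\tO(\sqrt{\Psi T})$ is achievable for all $T$. ARV has all users measure the same anchors, which is costly for users who dislike those items.

\begin{thebibliography}{99}
\bibitem[Alon(2009)]{alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 2009.
\bibitem[Baby and Pal(2024)]{baby} D.~Baby and S.~Pal. Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843, 2024.
\bibitem[Bansal and Sinha(2021)]{bansal} N.~Bansal and M.~Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. \emph{STOC}, 2021.
\bibitem[Baraniuk et~al.(2008)]{baraniuk} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 2008.
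\bibitem[Blumer et~al.(1987)]{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 1987.
\bibitem[Cohen et~al.(2015)]{cohen} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Fuller(1987)]{fuller} W.~A.~Fuller. \emph{Measurement Error Models}. Wiley, 1987.
\bibitem[Hu et~al.(2021)]{hu} J.~Hu, X.~Chen, C.~Jin, L.~Li and L.~Wang. Near-optimal representation learning for linear bandits and linear RL. \emph{ICML}, 2021.
\bibitem[Jain and Pal(2022)]{jain} P.~Jain and S.~Pal. Online low rank matrix completion. arXiv:2209.03997, 2022.
\bibitem[Jedra et~al.(2024)]{jedra} Y.~Jedra, W.~R\'eveillard, S.~Stojanovic and A.~Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. \emph{ICML}, 2024.
\bibitem[Krishnamurthy and Singh(2013)]{krishnamurthy} A.~Krishnamurthy and A.~Singh. Low-rank matrix and tensor completion via adaptive sampling. \emph{NeurIPS}, 2013.
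\bibitem[Lee et~al.(2023)]{lee} C.-W.~Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore and C.~Szepesv\'ari. Context-lumpable stochastic bandits. \emph{NeurIPS}, 2023.
\bibitem[Leiner et~al.(2021)]{leiner} J.~Leiner, B.~Duan, L.~Wasserman and A.~Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem[Lu and Zhang(2026)]{luzhang} C.~Lu and Z.~Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
\bibitem[Pal et~al.(2023)]{pal} S.~Pal, A.~S.~Suggala, K.~Shanmugam and P.~Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.
\bibitem[Shah et~al.(2020)]{shah} D.~Shah, D.~Song, Z.~Xu and Y.~Yang. Sample efficient reinforcement learning via low-rank matrix estimation. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Useful Facts}
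If $Z$ is a sum of independent variables in $[0,B]$, the Chernoff bound gives, w.h.p.,
\begin{equation}\label{eq:chernoff}
\tfrac12\E Z-CB\ell\le Z\le2\E Z+CB\ell.
\end{equation}
Let $E$ have $M$ rows, at most $m$ columns, and independent centered entries with variance proxy $v$. For a fixed $A\in\R^{M\times p}$, w.h.p.,
\begin{equation}\label{eq:net}
\|A^\top E\|_{\op}\le C\|A\|_{\op}\sqrt{v(p+m+\ell)}.
\end{equation}
Indeed, $x^\top A^\top Ey$ has variance proxy $v\|A\|_{\op}^2$ for unit $x,y$, and we take a union bound over $1/4$-nets of sizes $9^p$ and $9^m$. We also use that $m+\ell\le K$, $\ell^2\le K$ and $q/\lambda\ge1$.

\subsection{Proof for Lemma~\ref{lem:reg}}
Taking $A=I$ in~\eqref{eq:net} gives $\|E_a\|_{\op}^2\le CM\lambda/q$. Part (a) follows from $Y_a^\top Y_a\preceq2X^\top X+2E_a^\top E_a$.

Let $w^*$ minimize $F_j$ and put $z=R_j-Xw^*$. Then $X^\top z/M=\lambda w^*$, and
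\begin{equation}\label{eq:ridge}
F_j(w)=\rho_S(j)+|H^{1/2}(w-w^*)|^2.
\end{equation}
Apply~\eqref{eq:net} to $E_1$ with $A=XH^{-1/2}$ and with $A=z$. Conditionally on $Y_1$, apply it to $E_2$ with $A=Y_1H^{-1/2}$. These three choices of $A$ have norms at most $\sqrt M$, $\sqrt M\|z\|$ and $C\sqrt{M/q}$. Since $M\ge C_1K/q^2$, we obtain
\[
\frac{\|E_1^\top XH^{-1/2}\|_{\op}}M\le\frac{\sqrt\lambda}4,\qquad
\frac{|E_1^\top z|}M\le\frac{\sqrt\lambda\,\|z\|}4,\qquad
\frac{\|H^{-1/2}Y_1^\top E_2\|_{\op}}M\le\frac{\sqrt\lambda}4.
\]
Now $\hat H-H=(E_1^\top X+Y_1^\top E_2)/M$ and $\|H^{-1/2}\|_{\op}\le\lambda^{-1/2}$. Hence $\hat H=H^{1/2}(I+D)H^{1/2}$ with $\|D\|_{\op}\le1/2$. The identity $X^\top z/M=\lambda w^*$ gives
\[
\hat H(w_j-w^*)=(E_1^\top z-Y_1^\top E_2w^*)/M.
\]
Therefore $|H^{1/2}(w_j-w^*)|\le(\|z\|+\sqrt\lambda|w^*|)/2\le\sqrt{\rho_S(j)}$, and~\eqref{eq:ridge} proves (b).

For (c), the mean is immediate. Since $\E[y_t^2\mid I_t]\le2$, the covariance is at most
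\[
\frac2n\hat H^{-1}\frac{Y_1^\top Y_1}M\hat H^{-\top}\preceq\frac C{qn}H^{-1}.\tag*{$\square$}
\]

\subsection{Proof for Lemma~\ref{lem:test}}
Compute $w=\hat w_j$ with $n=\lceil K/(q\lambda)\rceil$. By Lemma~\ref{lem:reg} and~\eqref{eq:ridge}, the conditional mean of $F_j(w)$ given good tables is at most $2\rho_S(j)+C\lambda$. So there is an absolute constant $a$ such that
\begin{equation}\label{eq:complete}
\rho_S(j)\le\lambda\quad\Longrightarrow\quad\Prob(F_j(w)\le a\lambda)\ge0.9.
\end{equation}
Reject if $|w|^2>a$. Otherwise fix $w$, which is independent of $E_3,E_4$, and put $z=R_j-Xw$. Then $|z_i|\le1+\sqrt{aK}$. Let $\tau_0=C\sqrt{\ell\lambda/q}$. We accept if both of the following checks pass.

\paragraph{Large residuals.}
Consider the $O(\ell)$ levels $\tau=2^t\tau_0\le1+\sqrt{aK}$ with $t\ge0$. At each level, draw $\lceil\ell\tau^2/\lambda\rceil$ independent uniform users. For each drawn user $i$, average $\lceil C\ell/\tau^2\rceil$ pulls of $j$ and subtract $Y_3(i)^\top w$. The error $E_3(i)^\top w$ has variance proxy $a\lambda/q$, so w.h.p.\ every reading is within $\tau/2$ of $z_i$. The check passes if, at every level, at most $C\ell$ readings exceed $\tau$ in absolute value.

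If $\|z\|^2\le a\lambda$, the fraction of users with $|z_i|>\tau/2$ is at most $4a\lambda/\tau^2$. By~\eqref{eq:chernoff}, the check then passes w.h.p. Conversely, by~\eqref{eq:chernoff}, w.h.p.\ it passes only if the fraction with $|z_i|\ge2\tau$ is at most $C\lambda/\tau^2$ at every level. Summing over the ranges $[2\tau,4\tau)$, passing implies
\begin{equation}\label{eq:large}
\frac1M\sum_iz_i^2\,\one\{|z_i|\ge2\tau_0\}\le C\ell\lambda.
\end{equation}

\paragraph{Small residuals.}
Let $b=\ell^2/q^2\le M$, and select each user independently with probability $b/M$. A selected user forms two averages of $\lceil q/\lambda\rceil$ pulls of $j$. It subtracts $Y_3(i)^\top w$ from one and $Y_4(i)^\top w$ from the other. The results are $z_i+\xi_i$ and $z_i+\xi_i'$, where all errors are independent and centered with variance proxy $v=(1+a)\lambda/q$. With sums over selected users, put
\[
\hat D=\frac1b\sum(z_i+\xi_i)(z_i+\xi_i'),\qquad D=\frac1b\sum z_i^2.
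\]
W.h.p., at most $2b$ users are selected and every $\xi_i^2\le Cv\ell$. Apply the sub-Gaussian tail bound to $\sum z_i\xi_i$ and then, given $\xi$, to $\sum(z_i+\xi_i)\xi_i'$. This gives, w.h.p.,
\[
|\hat D-D|\le C\sqrt{v\ell D/b}+Cv\ell/\sqrt b\le D/2+C\lambda.
\]
The check passes if $\hat D\le C\lambda$. If $\|z\|^2\le a\lambda$, then $D\le10a\lambda$ with probability at least $0.9$, which suffices for passing. Conversely, passing implies $D\le C\lambda$. Applying~\eqref{eq:chernoff} to the terms of $D$ with $|z_i|<2\tau_0$, we then have, w.h.p.,
\begin{equation}\label{eq:small}
\frac1M\sum_iz_i^2\,\one\{|z_i|<2\tau_0\}\le2D+C\tau_0^2\ell/b\le C\lambda.
\end{equation}

Together with~\eqref{eq:complete}, the two checks give acceptance probability at least $3/4$ when $\rho_S(j)\le\lambda$. By~\eqref{eq:large} and~\eqref{eq:small}, w.h.p.\ acceptance implies $\rho_S(j)\le F_j(w)\le C\ell\lambda\le\ell^2\lambda$. The two checks use $\tO(K/\lambda)$ and $\tO(1/(q\lambda))$ expected pulls, in jobs of size $O(q/\lambda)$. \qed

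\subsection{Proof for Lemma~\ref{lem:anchor}}
\paragraph{The list covers the pool.}
Let $v_0,\dots,v_{4r}$ be the columns of $4r+1$ independent draws from the current pool. Let $\Pi$ be the orthogonal projection onto the row space of $[v_0,\dots,v_{4r}]$. Its trace is at most $r$, so $\E\Pi_{00}\le1/4$ by exchangeability. Thus $\Pi_{00}\le1/2$ with probability at least $1/2$. Moreover,
\[
(1-\Pi_{00})v_0=\sum_{t\ge1}\Pi_{t0}v_t,\qquad\sum_{t\ge1}\Pi_{t0}^2=\Pi_{00}(1-\Pi_{00}).
\]
When $\Pi_{00}\le1/2$, this expresses $v_0$ in terms of the other columns with a coefficient vector of norm at most one. Its value of $\rho$ is then at most $\lambda$.

By Lemma~\ref{lem:test}, each phase multiplies the expected pool size by at most $5/8$. After $3\ell$ phases the pool is empty w.h.p. Also w.h.p., every removed item is covered by the anchors of its phase, and hence by $S$. The length of $S$ is at most $m$.

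\paragraph{Covering the pool suffices.}
Fix any list of length at most $m$. If it leaves at least $L$ items uncovered, a uniform item is uncovered with probability at least $L/N$.

Suppose instead that more than $fM$ users have no covered item with gap at most $\Delta$. A nomination selects such a user, and includes a best item of that user, with probability at least $fL/N$. The winner then has gap at most $\Delta$ w.h.p. So a nomination is uncovered with probability at least $fL/(2N)$.

In either case, the list covers the initial pool with probability at most $e^{-fLP/(2N)}\le e^{-fK}$. There are at most $(N+1)^m$ lists, and $fK\ge m\log(N+1)+\ell$. A union bound completes the proof. \qed

\subsection{Completing the Proof}
\begin{prop}\label{prop:scale}
W.h.p., ARV uses $\tO(\Psi f^{-5/3}\Delta^{-2})$ rounds, and all but $3fM$ users receive an item with gap at most $C\ell^2\Delta$.
\end{prop}
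\begin{proof}
Checking the three cases in the definition of $q$ gives
\[
\bar L\le C\big(K+KN/M+(K^5N/M)^{1/3}\big).
\]
Hence $\min\{N,\bar L\}=\tO(\Psi f^{-5/3})$. This settles the case $\bar L\ge N/C_1$, so assume the opposite.

\emph{Accuracy.} Let $\mathrm{lev}_i$ be the supremum of $z_i^2$ over vectors $z$ in the column space of $R$ with $\|z\|\le1$. Expanding in an orthonormal basis shows that the average of $\mathrm{lev}_i$ is at most $r$. By Lemma~\ref{lem:reg}(a), the average of $|H^{-1/2}Y_3(i)|^2$ in Stage 2 is at most $Cm/q$. So all but $2fM$ users satisfy
\[
\mathrm{lev}_i\le K,\qquad|H^{-1/2}Y_3(i)|^2\le CK/q.
\]
For such a user and a covered item $j$, write
\[
Y_3(i)^\top\hat w_j-R_{ij}=(Xw_j-R_j)_i+E_3(i)^\top w_j+Y_3(i)^\top(\hat w_j-w_j).
\]
Lemma~\ref{lem:reg}(b) gives $F_j(w_j)\le2\ell^2\lambda$. The first term is therefore at most $\sqrt{2K\ell^2\lambda}=\sqrt2\ell\Delta$ in absolute value. Given $Y_1,Y_2$, the second has variance proxy $2\ell^2\lambda/q\le2\ell^2\Delta^2$. W.h.p.\ it is at most $C\ell^2\Delta$ in absolute value for all users and covered items. Given the tables, the third is centered with variance at most $CK/(q^2n)\le C\Delta^2$, by Lemma~\ref{lem:reg}(c).

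Chebyshev's inequality and the median step now give $|\hat R_{ij}-R_{ij}|\le C\ell^2\Delta$ w.h.p. Fewer than $L$ items are uncovered, so the final tournament includes a covered item whose estimate is largest among covered items. By Lemma~\ref{lem:anchor}, this item has gap at most $C\ell^2\Delta$, except for $fM$ further users. The tournament loses at most another $\Delta$.

\emph{Rounds.} The pulls form $O(\ell)$ batches, each specified before it starts. A batch takes as many rounds as its largest load on a user. Tables and final tournaments cost each user $\tO(L/\Delta^2)$ pulls. Nominations, tests and Stage 2 regressions have expected total cost
\[
\tO\Big(\frac{PL}{\Delta^2}+\frac{PK}{q\lambda}+\frac{NK}{q^2\Delta^2}\Big)=\tO\Big(\frac{NK}{q^2\Delta^2}\Big).
\]
They come in jobs of size $\tO(L/\Delta^2)$, assigned independently and with equal probability to each user. By~\eqref{eq:chernoff}, every load is $\tO(\bar L/\Delta^2)$ w.h.p.
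\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run ARV with $\Delta_t=2^t\eps$ and $f_t=2^{-t}$ for $0\le t\le\lfloor\log_2(1/\eps)\rfloor$. Abort a run, with arbitrary output, if it exceeds its round bound or meets a singular $\hat H$. Since $f_t^{-5/3}\Delta_t^{-2}\le\eps^{-2}$, the total is $\tO(\Psi/\eps^2)$ rounds. Finally, each user runs a tournament at accuracy $\eps$ on its $O(\ell)$ candidates.

W.h.p., for each $t$, at most a fraction $3f_t$ of users have no candidate with gap at most $C\ell^2\Delta_t$. For the last $t$, this threshold exceeds every possible gap. Hence
\[
\mathrm{SR}\le\eps+C\ell^2\eps+\sum_t3f_t\cdot C\ell^2\cdot2\Delta_t\le C\ell^3\eps.
\]
For large $C_0$, the failure events add at most $\eps$ in expectation. Dividing $\eps$ by a polylogarithmic factor proves the bound. The computation consists of averaging, sorting and solving linear systems of dimension at most $m$.
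\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Proof for Lemma~\ref{lem:mask}}
Process the pulls one at a time, and fix a row $u$. Integrate out $\mu_u$. Given $s$ and the past, the next observation in this row has the form $o+\sigma V$ with $V\sim\mathcal N(g^\top s(u),1)$. Here $o,\sigma\in\R$ and $g\in\R^N$ are computable from the transcript by Gaussian conditioning.

Let $\Gamma$ be the sum of $gg^\top$ over the pulls so far, and let $d_v$ be the precision spent on item $v$. The matrix $\Gamma$ is the negative Hessian of the marginal log-likelihood of $s(u)$. Evaluating the Gaussian integral over $\mu_u$ therefore gives
\begin{equation}\label{eq:gamma}
x^\top\Gamma x=\min_{\mu\in\R^k}\Big\{\sum_vd_v(x_v-\mu^\top b_v)^2+\frac\ell{c_0}|\mu|^2\Big\}.
\end{equation}

\paragraph{A diagonal bound.}
Put $\theta=L/(10h)\ge\ell/c_0$ and $\mathcal H=\{v:d_v>\theta\}$, so that $|\mathcal H|\le h$. The minimum-norm solution of $\mu^\top b_v=x_v$ for $v\in\mathcal H$ has $|\mu|^2\le2|x_{\mathcal H}|^2$. The weights outside $\mathcal H$ are at most $\theta$ and sum to at most $h\theta$. Thus
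\[
\sum_{v\notin\mathcal H}d_v(\mu^\top b_v)^2\le\theta\max_{|\mathcal H'|\le h}\sum_{v\in\mathcal H'}(\mu^\top b_v)^2\le2\theta|\mu|^2.
\]
Substituting this $\mu$ in~\eqref{eq:gamma} gives $x^\top\Gamma x\le2\sum_{v\notin\mathcal H}d_vx_v^2+10\theta|x_{\mathcal H}|^2$. So at all times
\[
\Gamma\preceq D:=10\,\mathrm{diag}(\min\{d_v,\theta\}).
\]
The entries of $D$ never decrease, are at most $L/h$, and sum to at most $L$.

\paragraph{The simulation.}
The capped learner keeps $n_{uv}=D_{vv}$ and stores a vector $Z$, initially zero, for each row. We maintain the following invariant. Given $s$ and the simulated transcript, the stored vectors are independent, and $Z\sim\mathcal N(Js(u),J)$ with $J=D-\Gamma$.

Suppose the algorithm requests $(u,v)$, which raises $D_{vv}$ by $\pi$. If $\pi>0$, query that entry with precision $\pi$, add $\pi$ times the answer to $Z_v$, and add $\pi$ to $J_{vv}$. We still have $Z\sim\mathcal N(Js(u),J)$. The diagonal bound after this pull gives $J\succeq gg^\top$. Hence $g$ lies in the range of $J$ and $g^\top J^\dagger g\le1$. With a fresh $\zeta\sim\mathcal N(0,1)$, set
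\[
V=g^\top J^\dagger Z+(1-g^\top J^\dagger g)^{1/2}\zeta,\qquad Z'=Z-gV.
\]
Then $V\sim\mathcal N(g^\top s(u),1)$ and $\mathrm{Cov}(Z,V)=g$. So $Z'$ is independent of $V$, with law $\mathcal N(J's(u),J')$ for $J'=J-gg^\top$. Return $o+\sigma V$ to the algorithm and store $Z'$. The observation has the required law, and the invariant is preserved. \qed

\subsection{A Useful Lemma on Adaptive Queries}
Fix $s$ and a capped learner. Realize a query of precision $\pi$ at entry $e$ by running a Brownian motion with drift $s_e$ for time $\pi$ and dividing its increment by $\pi$. Let $\eta_e$ be the Brownian noise accumulated at $e$. These are orthogonal continuous martingales with quadratic variations $\langle\eta_e\rangle=n_e$.

A \emph{linear form} is a fixed linear combination of the $\eta_e$. For linear forms $X,Y,Z$, define
\[
\{XY\}=XY-\langle X,Y\rangle,\qquad
\{XYZ\}=XYZ-\langle X,Y\rangle Z-\langle X,Z\rangle Y-\langle Y,Z\rangle X.
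\]
Let $\partial_e$ denote differentiation in $\eta_e$ with all precisions held fixed. Processes are evaluated at termination unless they appear under an integral.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] Let $\mathcal E$ be an event determined by the transcript, and let $p(s)$ be its probability. Then $p$ is smooth with bounded derivatives. Its partial derivatives are
\[
p_e=\E[\one_{\mathcal E}\eta_e],\qquad p_{e,e'}=\E[\one_{\mathcal E}\{\eta_e\eta_{e'}\}],\qquad p_{e,e',e''}=\E[\one_{\mathcal E}\{\eta_e\eta_{e'}\eta_{e''}\}].
\]
\item[(b)] If $W$ is a linear combination of terms $X$, $\{XY\}$ and $\{XYZ\}$, then $\E W^2\le\E\sum_en_e(\partial_eW)^2$.
\item[(c)] Let $X,Y$ be vectors of $k$ linear forms, and fix $x,y>0$, $z\ge1$ and $l_0\in[k]$. Except with probability $Ce^{-z}$, the inequalities $\langle X\rangle\preceq xI$ and $\langle Y\rangle\preceq yI$ together imply
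\[
|X_{l_0}|\le Cz\sqrt x,\qquad\Big|\sum_l\{X_lY_l\}\Big|\le Cz\sqrt{kxy}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The Gaussian likelihood ratio gives
\[
p(s+x)=\E\Big[\one_{\mathcal E}\exp\Big(\sum_ex_e\eta_e-\frac12\sum_ex_e^2n_e\Big)\Big].
\]
Differentiate at $x=0$. The bound on total precision justifies this and bounds the derivatives uniformly in $s$.

(b) It\^o's formula gives $d\{XY\}=X\,dY+Y\,dX$ and
\[
d\{XYZ\}=\{YZ\}\,dX+\{XZ\}\,dY+\{XY\}\,dZ.
\]
Thus $dW=\sum_e\partial_eW\,d\eta_e$, and $\E W^2=\sum_e\E\int(\partial_eW)^2\,dn_e$. Each $\partial_eW$ is a martingale, so its square at any time is at most the conditional expectation of its final square. Since $n_e$ is adapted and nondecreasing, the claim follows.

(c) Stop when either matrix inequality is about to fail. This changes nothing on the event that both hold at termination. The stopped vector $Z=(X/\sqrt{2x},Y/\sqrt{2y})$ has $\langle Z\rangle\preceq I$. With an independent standard Gaussian vector $\zeta$, put $G=Z+(I-\langle Z\rangle)^{1/2}\zeta$. For every vector $\theta$, the exponential martingale gives
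\[
\E e^{\theta^\top G}=e^{|\theta|^2/2}\,\E e^{\theta^\top Z-\theta^\top\langle Z\rangle\theta/2}=e^{|\theta|^2/2}.
\]
So $G$ is standard Gaussian. Averaging $G_{l_0}$ and $\sum_lG_lG_{k+l}$ over $\zeta$ yields $Z_{l_0}$ and $\sum_l\{Z_lZ_{k+l}\}$. Both $\E e^{\pm G_{l_0}}$ and $\E\exp(\pm\sum_lG_lG_{k+l}/(2\sqrt k))$ are at most $2$. Jensen's and Markov's inequalities finish the proof.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:capped}}
Condition on $c(u)$ for all $u\ne i$. Then $c(i)$ is uniform on a set $\mathcal F$ of at least $N/2\ge20$ items. For $j\in\mathcal F$ and $t\in[0,1]$, let $\Prob_{j,t}$ be the law obtained by setting
\[
\alpha_i=t\beta_j+\sqrt{1-t^2}\,\xi,
\]
where $\xi\sim\mathcal N(0,I_k)$ is independent. The law $\Prob_{j,1}$ is the true law given $c(i)=j$. The law $\Prob_0=\Prob_{j,0}$ does not depend on $j$.

\paragraph{Step 1: most items receive little precision.}
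Let $\Lambda_v=\sum_un_{uv}$ and
\[
\Phi_j=n_{ij}+\frac1{k^2}\sum_{u\ne i}n_{uj}n_{i,c(u)}+\frac L{k^5}\sum_{u\ne i}n_{uj}(L+\Lambda_{c(u)}).
\]
The row budgets and the injectivity of $c$ give
\[
\sum_j\Phi_j\le L+L^2/k^2+2M'L^3/k^5\le\gamma N/20.
\]
So at most a tenth of the items in $\mathcal F$ have $\Phi_j>\gamma$. Let $\mathcal E_j$ be the event that $\Phi_j\le\gamma$ and $\hat\jmath\ne j$. The average of $\Prob_0(\mathcal E_j)$ over $j\in\mathcal F$ is at least $0.85$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Big|\frac d{dt}\Prob_{j,t}(\mathcal E_j)\Big|\le C\ell^C\sqrt\gamma\qquad(j\in\mathcal F,\ 0<t<1).
\end{equation}

Fix $j$. Halt the learner just before any query that would make $\Phi_j>\gamma$, and count this as failure of $\mathcal E_j$. Since $\Phi_j$ never decreases, the probability of $\mathcal E_j$ is unchanged for every $s$. Now $\Phi_j\le\gamma$ always holds.

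Write $c(i)=j$, $q=L/k^2$ and $q_u=(L+\Lambda_{c(u)})/k^2$. With sums now including $u=i$, we have
\begin{equation}\label{eq:budget}
n_{ij}\le\gamma,\qquad\frac1{k^2}\sum_un_{uj}n_{i,c(u)}\le2\gamma,\qquad\frac qk\sum_un_{uj}q_u\le3\gamma.
\end{equation}
To check the added terms, use $n_{ij}\le\gamma\le1$ and
\[
\frac{L(L+\Lambda_j)}{k^5}\le\frac{L(L+1)}{k^5}+\frac L{k^5}\sum_{u\ne i}n_{uj}\le2.
\]

\paragraph{Step 2: differentiation.}
Let $p(s)$ be the probability of $\mathcal E_j$ given $s$. Regard $s_{uv}=\alpha_u^\top\beta_v/k$ as a function of separate variables $\alpha,\beta$, which are jointly Gaussian. Their only nonzero off-diagonal covariances are $\E[\alpha_{ul}\beta_{c(u)l}]=t_u$, where $t_i=t$ and $t_u=1$ otherwise.

For a smooth function of a Gaussian vector, the derivative of its expectation in an off-diagonal covariance equals the expected mixed partial derivative. Hence
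\[
\frac d{dt}\E\,p=\sum_{l=1}^k\E\,\frac{\partial^2p}{\partial\alpha_{il}\,\partial\beta_{jl}}
=\E\Big[p_{ij}+\frac1{k^2}\sum_{u,a,l}\alpha_{ul}\beta_{al}\,p_{uj,ia}\Big].
\]
Gaussian integration by parts reads $\E[\alpha_{ul}F]=\E[\partial F/\partial\alpha_{ul}+t_u\,\partial F/\partial\beta_{c(u)l}]$. It gives
\[
\E[\alpha_{ul}\beta_{al}\,p_{uj,ia}]=\E\Big[t_u\one\{a=c(u)\}\,p_{uj,ia}
+\frac{\beta_{al}}k\sum_v\beta_{vl}\,p_{uj,ia,uv}
+\frac{t_u\beta_{al}}k\sum_w\alpha_{wl}\,p_{uj,ia,wc(u)}\Big].
\]
Given $\alpha,\beta$, define the vectors of linear forms
\[
A_u=\frac1k\sum_v\eta_{uv}\beta_v,\qquad B_v=\frac1k\sum_w\eta_{wv}\alpha_w.
\]
By Lemma~\ref{lem:calc}(a),
\begin{equation}\label{eq:deriv}
\frac d{dt}\Prob_{j,t}(\mathcal E_j)=\E\big[\one_{\mathcal E_j}(\eta_{ij}+W_2+W_3+W_3')\big],\qquad
W_2=\frac1k\sum_ut_u\{\eta_{uj}\eta_{i,c(u)}\}.
\end{equation}
Both $W_3$ and $W_3'$ have the form
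\[
W=\frac1k\sum_{u,l}\{\eta_{uj}A_{il}G_{ul}\},
\]
with $G_u=A_u$ for $W_3$ and $G_u=t_uB_{c(u)}$ for $W_3'$. In either case, distinct $G_u$ involve disjoint sets of entries.

\paragraph{Step 3: using the cap.}
Write $x\lesssim y$ for $x\le C\ell^Cy$. Under $\Prob_{j,t}$, each of the families $(\alpha_u)$ and $(\beta_v)$ consists of independent standard Gaussian vectors. A $k\times h$ standard Gaussian matrix has norm at most $4\sqrt k$, except with probability $e^{-k}$. So, except with probability $2N^he^{-k}\le2e^{-k/2}$, this bound holds for every set of at most $h$ vectors from either family. Fix such $\alpha,\beta$.

Weights in $[0,L/h]$ with sum $\Lambda$ give a weighted sum of nonnegative terms that is at most $L/h$ times the sum of the largest $h\lceil\Lambda/L\rceil$ terms. For the terms $(x^\top\beta_v)^2$ or $(x^\top\alpha_w)^2$ with $|x|=1$, this is at most $16k(L+\Lambda)/h$. Therefore
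\begin{equation}\label{eq:qv}
\langle A_i\rangle\preceq C\ell qI,\qquad\langle G_u\rangle\preceq C\ell q_uI.
\end{equation}

Applying braces coordinatewise, define
\[
U_u=\sum_l\{A_{il}G_{ul}\},\qquad V=\sum_u\{\eta_{uj}G_u\},\qquad Z_u=\{\eta_{uj}A_i\}.
\]
Use Lemma~\ref{lem:calc}(c) with $z=C\ell$, taking a union bound over indices and over dyadic $x,y\in[N^{-C},N^C]$. Except with probability $N^{-C}$, for all $e$ and $u$,
\begin{equation}\label{eq:hp}
\eta_e^2\lesssim n_e+N^{-C},\quad|A_i|^2\lesssim kq,\quad|G_u|^2\lesssim kq_u,\quad U_u^2\lesssim kqq_u,\quad|Z_u|^2\lesssim kq(n_{uj}+N^{-C}).
\end{equation}
The last bound follows from the first two and $\langle\eta_{uj},A_{il}\rangle^2\le n_{uj}\langle A_{il}\rangle$.

Since $M',k,L\le N$, each fixed moment of these variables is bounded by a fixed power of $N$. This remains true after averaging over all $\alpha,\beta$. By Cauchy--Schwarz, the exceptional events and the $N^{-C}$ terms contribute at most $1/N\le\gamma$ to each expectation below and to~\eqref{eq:deriv}, once the constants are large enough.

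\paragraph{Step 4: second moments.}
By Lemma~\ref{lem:calc}(b), \eqref{eq:budget} and~\eqref{eq:hp}, we have $\E\eta_{ij}^2\le\gamma$ and
\[
\E W_2^2\le\frac2{k^2}\E\sum_u\big(n_{uj}\eta_{i,c(u)}^2+n_{i,c(u)}\eta_{uj}^2\big)\lesssim\gamma.
\]
For the cubic term,
\[
k\,\partial_eW=\sum_u\one\{e=(u,j)\}U_u+V^\top\partial_eA_i+\sum_uZ_u^\top\partial_eG_u.
\]
For a given $e$, each of the two sums has at most one nonzero term. Lemma~\ref{lem:calc}(b), applied to $W$ and to each coordinate of $V$, gives
\begin{align*}
\E W^2&\le\frac3{k^2}\E\Big[\sum_un_{uj}U_u^2+V^\top\langle A_i\rangle V+\sum_uZ_u^\top\langle G_u\rangle Z_u\Big],\\
\E|V|^2&\le2\,\E\sum_u\big(n_{uj}|G_u|^2+\eta_{uj}^2\,\mathrm{tr}\langle G_u\rangle\big).
\end{align*}
Substitute~\eqref{eq:qv} and~\eqref{eq:hp}. Each of the three terms in square brackets has expectation $\lesssim kq\,\E\sum_un_{uj}q_u+\gamma$. By~\eqref{eq:budget},
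\[
\E W^2\lesssim\frac qk\,\E\sum_un_{uj}q_u+\gamma\lesssim\gamma.
\]
Cauchy--Schwarz in~\eqref{eq:deriv} now proves~\eqref{eq:goal}. \qed

\subsection{Completing the Proof}
Throughout, put $\Delta=6\eps\le1/2$.

\paragraph{The terms $r$ and $rN/M$.}
These follow from the usual argument for clustered users~\citep[cf.][]{lee}. Split the users into groups of size at most $g$. Give each group an independent uniform item among the first $N_0\ge2$, with reward $\Delta$. All other rewards are zero.

Fix a user, and compare with the instance in which the row of its group is zero. Pinsker's inequality, averaged over the good item, bounds the user's success probability by
\[
\frac1{N_0}+\sqrt{\frac{gT\Delta^2}{4N_0}}.
\]
This is at most $3/4$ when $T\le N_0/(4g\Delta^2)$. In that case $\E\,\mathrm{SR}\ge\Delta/4>\eps$. We may take singleton groups with $N_0=r$, or $r$ groups with $g=2M/r$ and $N_0=N$. Both choices have rank at most $r$, so
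\begin{equation}\label{eq:easy}
T^*(\eps)\ge\frac{r+rN/M}{C\eps^2}.
\end{equation}

\paragraph{The remaining term.}
Let $\Psi_1=\min\{N,(r^5N/M_0)^{1/3}\}$. In view of~\eqref{eq:easy}, it remains to prove
\[
T^*(\eps)\ge\frac{M_0\Psi_1}{C\ell^CM\eps^2}.
\]
Let $\omega=C\ell^C$ be sufficiently large. If $\Psi_1\le10\omega rN/M_0$, then~\eqref{eq:easy} already gives this.

Otherwise $r^{2/3}>10\omega(N/M_0)^{2/3}$. Hence $r>10\omega$ and $N/M_0<r$, so $\Psi_1\le r^2$. Set $L=\Psi_1/\omega$. Since $k\ge r/3$ and $M'\le M_0$,
\[
k\ge C\ell,\qquad10k\le L\le k^2,\qquad\gamma\le40(\omega^{-1}+3^5\omega^{-3}).
\]
Each row of~\eqref{eq:hard} is shared by at most $2M/M'$ users. If $T\le M'L/(20M\Delta^2)$, each row receives precision at most $L/10$. By Lemmas~\ref{lem:mask} and~\ref{lem:capped}, every user is then given its planted item with probability at most $1/2$.

Gaussian and chi-square tail bounds, with $k\ge C\ell$ and $c_0$ small, show that with probability at least $0.9$,
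\[
|s_{uv}-\one\{v=c(u)\}|\le1/8\quad\text{and}\quad|\mu_u^\top b_v|\le1/8\qquad\text{for all }u,v.
\]
On this event $R$ has entries in $[-1,1]$, and every item other than the planted one has gap at least $\Delta/2$. Each user errs on this event with probability at least $0.4$. Some valid instance therefore has $\E\,\mathrm{SR}\ge\Delta/5>\eps$. Since $M'\ge M_0/3$, the theorem follows. \qed

\end{document}
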